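# Potential Outcomes for Chain Graph Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain graph models under the Lauritzen-Wermuth-Frydenberg interpretation are used to describe contagion in networks. They assign a distribution to every intervention. Unlike causal models of directed acyclic graphs, they do not come with consistent potential outcomes in which each unit responds only to its parents and neighbors.

We show that such potential outcomes exist for every positive distribution of a chain graph if and only if every block is complete. More generally, divide the undirected edges into strong and weak ties. If each group connected by strong ties is complete, potential outcomes exist once the weak ties at each unit have small total strength, with a bound that does not depend on the size of the network. If some group is not complete, the model can violate a Bell-type inequality even when the weak ties vanish.

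The bound has the right order. For the auto-logistic model on any triangle-free network of maximum degree $\Delta\ge2$, the threshold for the coupling is of order $1/\Delta$. For structural equations with unique solutions, the same order holds on every network.

## 1 Introduction

A causal model of a directed acyclic graph (DAG) specifies a distribution for each intervention. It also explains these distributions by potential outcomes, generated by one structural equation per variable. This explanation gives meaning to individual effects, mediation, and exclusion restrictions.

Lauritzen and Richardson [8] defined interventions in chain graphs (CGs) through the equilibria of Gibbs samplers. Shpitser [15] proposed CGs and their marginals as models of interference, noting that the relationship between two outcomes resembles a causal one but is symmetric. The segregated graphs of [15] orient some undirected edges, and the resulting arrows have no direct causal reading. Identification and estimation theory for CG models of interference followed [11, 14, 19].

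This work leaves open whether a CG can be explained by equations for individual units. A Gibbs sampler does not settle the question: holding a variable at the value it happens to end with changes the earlier course of the sampler, so consistency can fail. The authors of [16] point out the difficulty of writing symmetric equations for units, and define counterfactuals one block at a time. The recent framework in [20] also assigns one equation to each block. Simultaneous equations for discrete outcomes have been studied in econometrics, both with multiple solutions [18] and with a causal direction that varies between individuals [9]. Mixtures of DAGs have been proposed as models of feedback [17].

In this paper we characterize the patterns of strong interaction that are compatible with potential outcomes for individual units, and find the order of magnitude allowed for the remaining interactions. Arbitrary hidden common causes and multiple equilibria are permitted throughout.

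Section 2 gives an example with three units, and section 3 fixes definitions. Section 4 proves existence, and section 5 shows that its graphical condition is necessary. Section 6 gives matching bounds on the strength of weak ties, and section 7 concludes. The main text explains the arguments, and full proofs are in the supplementary material.

## 2 Motivating Example: A Mother and Two Children

We add a second child to the vaccination example in [15]. Let $Y_2$ indicate infection of a mother, and $Y_1,Y_3$ infection of two children who have no contact with each other. The children's vaccines $B_1,B_3$ are randomized. The CG is
$$B_1\to Y_1-Y_2-Y_3\leftarrow B_3 .$$
Suppose the outcomes satisfy
$$Y_1=f_1(Y_2,B_1),\qquad Y_2=f_2(Y_1,Y_3),\qquad Y_3=f_3(Y_2,B_3).$$
The random functions $f_i$ are independent of the vaccines, but may depend on each other in any way. Any rule may choose among multiple solutions. Then $p(y_1y_2y_3\mid b_1,b_3)$ obeys
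$$p(010\mid1,0)+p(010\mid0,1)+p(000\mid1,1)+p(\{000,110,011,111\}\mid0,0)\le2. \tag{1}$$
To see this, fix the functions. If $010$ is a solution in either of the first two arms, then $f_2(0,0)=1$, so $000$ is a solution in no arm. If it is a solution in both, then also $f_1(1,0)=f_3(1,0)=0$, which excludes the fourth event. So at most two of the four events are possible, and averaging gives (1).

Now give weight $15$ to $000$, weight $4^{y_1+y_3}$ to configurations with $y_2=1$, and weight $0$ to the rest. Let vaccination of child $i$ remove the configurations with $y_i=1$. These weights factorize according to the CG. After normalization, the left side of (1) is
$$\tfrac1{20}+\tfrac1{20}+\tfrac{15}{16}+\tfrac{39}{40}=2+\tfrac1{80}.$$
The violation persists if zeros in the factors are replaced by small positive numbers. As in Bell's theorem [2], randomized data exclude every local explanation, whatever the hidden variables are.

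## 3 Background and Preliminaries

A CG $\mathcal G$ on vertices $V$ has directed and undirected edges and no partially directed cycles. Its *blocks* are the connected components of its undirected edges. We write $\mathrm{pa}$ for parents and $\mathrm{nb}$ for neighbors along undirected edges. A set is *complete* if its vertices are pairwise adjacent. All state spaces are finite, with at least two elements.

A positive $p$ is in the CG model if $p(x)=\prod_Bp(x_B\mid x_{\mathrm{pa}(B)})$, where each block kernel is a normalized product of potentials. Each potential depends on a complete subset of $B$ and on the parents common to that subset. The intervention setting $S$ to $x_S$ gives the remaining variables the distribution [8]
$$p(x_{V\setminus S}\mid \mathrm{do}(x_S))=\prod_Bp(x_{B\setminus S}\mid x_{B\cap S},x_{\mathrm{pa}(B)}). \tag{2}$$

A *potential outcome model* for $\mathcal G$ is a family of random configurations $X(x_S)$, one for each intervention and all on one probability space, with the following properties.

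1. *Effectiveness:* $X_S(x_S)=x_S$.
2. *Consistency:* if $i\notin S$ and $X_i(x_S)=x_i$, then $X(x_S,x_i)=X(x_S)$.
3. *Exclusion:* $X_i(x_{V\setminus i})$ is a random function $f_i$ of $x_{\mathrm{pa}(i)\cup\mathrm{nb}(i)}$ alone.

The first two are the effectiveness and composition axioms of [5]. We say $p$ *has* a potential outcome model if each $X(x_S)$ can be given the law (2).

By repeated use of consistency, $X(x_S)$ solves the equations $x_i=f_i(x_{\mathrm{pa}(i)\cup\mathrm{nb}(i)})$, $i\notin S$. The model is *uniquely solvable* if there is never another solution, as for the simple structural models of [4]. Conversely, equations with a unique solution under every intervention define a potential outcome model. The model is *recursive* if each realization of $(f_i)$ is acyclic, in an order that may be random. Recursive models are uniquely solvable.

## 4 A Potential Outcome Representation of CG Models

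Mark some undirected edges as *strong*. Call the connected components they form *groups*, including single vertices. We consider block kernels
$$p(y\mid a)\propto\prod_{i\in B}\nu_i(y_i\mid a_{\mathrm{pa}(i)})\;\prod_H\Psi_H(y_H)\;\exp\sum_e\lambda_e(y_e). \tag{3}$$
Here $a$ is the value of the parents, and the *main effects* $\nu_i$ are arbitrary positive conditional distributions. For each group $H\subseteq B$, the strong interaction $\Psi_H$ is a product of positive potentials on complete subsets of $H$. The weak interactions $\lambda_e$ are indexed by nonempty complete sets $e\subseteq B$.

In this section all groups are complete. We fix $k,q,M$, and assume that $|H|,|e|\le k$, that variables in $B$ have at most $q$ states, and that $|\log\Psi_H|\le M$.

We treat all parent values and interventions at once by regarding each $\nu_i$ as a variable ranging over distributions on the states of $i$. An intervention replaces $\nu_i$ by a point mass $\delta_{x_i}$. For a positive function $\Psi$ of the variables in $W\subseteq B$, put
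$$\nu(y)=\prod_{i\in W}\nu_i(y_i),\qquad R_\Psi(y,\nu)=\frac{\Psi(y)}{\sum_x\nu(x)\Psi(x)} .$$
If $\Psi$ is the product of all interactions in (3), the interventional laws of the block are $\nu(y)R_\Psi(y,\nu)$. We abbreviate $R_{\Psi_H}$ to $R_H$.

Call a function $R$ on $W$ *realizable* if, for any main effects, there are potential outcomes on $W$ with laws $\nu(y)R(y,\nu)$. These are indexed by parent values and interventions within $W$, and must satisfy properties 1–3. The constant $1$ is realizable. So are countable mixtures of realizable functions, and products of realizable functions on disjoint sets.

The argument has three parts. Each group can be made to act without any interaction with a fixed positive probability (Lemma 4.1). On that event, small corrections can be realized by recursive equations (Lemmas 4.2 and 4.3). Finally, the weak ties expand into corrections on clusters of groups, and a random choice of disjoint clusters reproduces this expansion exactly (Lemma 4.4 and Theorem 4.1).

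**Lemma 4.1** *Let $\epsilon=\frac12\exp(-2Mq^k)$. Then $R_H=\epsilon+(1-\epsilon)R'_H$, where $R'_H$ is realizable.*

The proof uses the classical race of exponential variables, or Gumbel-max construction, which was used to define counterfactuals in [10].

To measure corrections, let $L(\phi)$ be the least constant such that a single-vertex function $\phi$ satisfies
$$|\phi(y_i,\nu_i)-\phi(y_i,\delta_{y_i})|\le L(\phi)\,(1-\nu_i(y_i)).$$
For a function $w(y,\nu)$ on $W$, define
$$\|w\|=\inf\Big\{\sum_r\prod_{i\in W}\big(\sup|\phi_{ri}|+4L(\phi_{ri})\big)\ :\ w=\sum_r\prod_{i\in W}\phi_{ri}(y_i,\nu_i)\Big\},$$
allowing countable sums. This norm dominates the supremum norm and is countably subadditive. It is submultiplicative because $L(\phi\psi)\le L(\phi)\sup|\psi|+L(\psi)\sup|\phi|$.

**Lemma 4.2** *There is $K=K(k,q,M)\ge1$ such that $\|R_H\|\le K$, and the probability of any event under $\nu R_H$, as a function of $\nu$, has norm at most $K$.*

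**Lemma 4.3** *Let $w=\sum_j\alpha_jR_{\Psi_j}$ be a finite sum with $\sum_j\alpha_j=0$, where each $\Psi_j$ is a product of positive potentials on complete subsets of $W$. If $\|w\|<1$, then $1+w$ is realizable by recursive equations.*

The difficulty is that a normalizing constant depends on the treatments of distant units, which a local equation cannot read. We pass this information along spanning trees, encoded in correlations between outcomes and hidden random signs.

Let $\mathcal H$ be the set of groups in the block. Given weights $z_C$ for nonempty $C\subseteq\mathcal H$, put
$$\Xi_U(z)=\sum_\Gamma\prod_{C\in\Gamma}z_C ,$$
where $\Gamma$ ranges over families of disjoint nonempty subsets of $U\subseteq\mathcal H$, including the empty family. Write $\Xi=\Xi_{\mathcal H}$ and $U-H=U\setminus\{H\}$.

**Lemma 4.4** *Let $z\ge0$.*

*(a) If $\sum_{C\ni H}2^{|C|}z_C\le1$ for all $H$, then $\Xi_U(-z)\ge\frac12\Xi_{U-H}(-z)>0$ for all $H\in U$. Moreover, the Taylor series of $1/\Xi_U(-\,\cdot)$ has nonnegative coefficients and converges at $z$.*

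*(b) If $\Xi_U(z)\le x\,\Xi_{U-H}(z)$ whenever $H\in U$, then $\sum_{C\ni H}x^{-|C|}z_C\le1$ for all $H$.*

Part (a) is a classical bound for polymer systems [7, 12]. We include its short proof.

**Theorem 4.1** *For all $k,q,M$ there is $\kappa>0$ with the following property. Suppose all groups are complete, every block of size at least two has a kernel (3) obeying the bounds $k,q,M$, and*
$$\sum_{e\ni i}\max|\lambda_e|\le\kappa\quad\text{for every }i.$$
*Then $p$ has a potential outcome model, which may be chosen so that the following hold.*

*(a) The groups of each block are split into clusters by a hidden random partition. Outcomes in a cluster depend only on interventions within it and on the values of its parents. For $r\ge2$, a given group lies in a cluster of at least $r$ groups with probability at most $2^{-r}$.*

*(b) If all groups are single vertices, the model is recursive.*

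The constant $\kappa$ does not depend on the number of vertices, their degrees, the parents, or the main effects.

By (a), a network in which every treatment may affect every outcome is exactly a model of partial interference with hidden clusters. With high probability the clusters have at most logarithmic size. Part (b) gives a causal reading to the orientation of weak undirected edges, provided the orientation is random and the outcomes may be confounded.

The random clusters follow Shearer's distribution [12, 13]. The passage from a signed expansion to a positive mixture has an analogue in the proof that high temperature quantum Gibbs states are unentangled [1].

## 5 Necessity of Complete Groups

The obstruction in section 2 appears whenever a path of strong ties joins two non-adjacent vertices. Consistency lets the interior of the path play the role of the mother.

**Theorem 5.1** *If some group is not complete, there is a positive $p$ of the form (3), with interactions only along strong edges, such that no distribution of the CG model in a neighborhood of $p$ has a potential outcome model.*

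Thus the graphical condition of Theorem 4.1 is exact. The smallest excluded pattern, two strong ties whose endpoints are not tied, is Granovetter's forbidden triad [6].

**Corollary 5.1** *Every positive distribution in the model of a CG has a potential outcome model if and only if every block is complete.*

This corollary also allows interactions to depend on the parents. Since hidden vertices may be included in the CG and then marginalized, it covers both mother/child models in [15], for finite state spaces.

## 6 Interference Analysis on Networks

We now show that weak ties must be weak. Consider the auto-logistic model [3], commonly used for contagion [11, 19]:
$$p(y)\propto\prod_iz_i^{y_i}\exp\sum_{i-j}\lambda_{ij}y_iy_j,\qquad y_i\in\{0,1\}. \tag{4}$$
Treatments act by changing the main effects $z_i>0$. Each counterexample below uses a single choice of $z$, so we omit treatments.

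**Theorem 6.1** *There is an absolute constant $C_0$ with the following property. Suppose a vertex has $n\ge2$ pairwise non-adjacent neighbors, each coupled to it with $|\lambda_{ij}|\ge\lambda$.*

*(a) If $\lambda n\ge C_0$, then for some main effects (4) has no potential outcome model.*

*(b) If $(1-e^{-\lambda})\sqrt n\ge C_0$, then for some main effects every potential outcome model for the graph misses some probability $p(Y_i=1\mid\mathrm{do}(y_S))$ by more than $1/20$.*

When infection is rare, most neighbors stay healthy whatever the central unit does. By consistency, protecting them cannot affect that unit. Its response therefore depends on a small random set of neighbors, while in (4) it responds too sharply to the total number protected.

The constant $C_0$ from our proof is large. A second moment argument gives an obstruction at moderate sizes.

**Lemma 6.1** *Suppose an induced bipartite subgraph has largest adjacency eigenvalue $\varrho$, and all its edges have odds ratio $\theta=e^{\lambda_{ij}}>1$. If $\varrho(\theta-1)>3\theta+1$, then for some main effects (4) has no potential outcome model.*

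For instance, an odds ratio of $2$ is too large for a person with fifty friends who are not friends with each other.

For uniquely solvable models, no assumption on the neighbors is needed.

**Theorem 6.2** *Let the network have maximum degree $\Delta\ge1$ and a common coupling $\lambda>0$. If (4) has a uniquely solvable model for all main effects, then $e^\lambda\le2$ and $\lambda<133/\Delta$.*

In particular, the multiple equilibria allowed in Theorem 4.1 cannot be avoided, even for a group of two.

**Corollary 6.1** *There are absolute constants $\kappa_0,C_1>0$ such that, for a common coupling $\lambda>0$ on a network of maximum degree $\Delta\ge2$:*

*(a) If $\lambda\le\kappa_0/\Delta$, then (4) has a recursive model for all main effects.*

*(b) If $\lambda\ge C_1/\Delta$, then for some main effects it has no uniquely solvable model. If the network is also triangle-free, then for some main effects it has no potential outcome model.*

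*Proof:* Apply Theorem 4.1 with single-vertex groups, and Theorems 6.1 and 6.2. □

## 7 Discussion and Conclusions

We have shown that CG models support potential outcomes for individual units when strong interaction is confined to complete groups and the remaining ties are weak. Neither condition can be dropped. On triangle-free networks, allowing cycles and multiple equilibria raises the threshold by at most a constant factor.

The negative results do not affect formula (2) or its dynamic justification in [8]. They show that equilibrium outcomes alone may be unable to carry counterfactuals such as "the mother's outcome had this child been healthy" while obeying both consistency and exclusion.

Our constants are far from optimal, and Theorem 4.1 lets parents act only through main effects. We have not determined the threshold for general potential outcome models on networks with many triangles.

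# Supplementary Material

## 1 Proofs

To prove existence, it suffices to treat one block. Take independent models for the blocks and evaluate them in topological order, substituting parent values. This gives (2), effectiveness, and exclusion. Fixing a vertex at its realized value changes nothing in its own block, hence nothing in later blocks, so consistency holds too.

**Proof of Lemma 4.1.** For each configuration $y$ of $H$, let $\tau(y)$ be an independent exponential variable of rate $\Psi_H(y)$. Let the outcome maximize $\nu(y)/\tau(y)$. Ties have probability zero, and the outcome has law $\nu R_H$.

Fix $\tau$. Setting a vertex to its realized value restricts the maximization to a set containing the maximizer, and multiplies the objective on that set by a constant. This gives consistency. If all vertices but $i$ are fixed, the outcome depends only on $\nu_i$ and $y_{H\setminus i}$. This gives exclusion, since $H$ is complete. So any density for $\tau$ yields a potential outcome model.

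Since $e^{-M}\le\Psi_H\le e^M$, the density of $\tau$ is at least $\epsilon$ times the density of independent exponentials of common rate $e^M$. Under the latter density, the outcome has law $\nu$. The normalized remainder realizes $R'_H=(R_H-\epsilon)/(1-\epsilon)$. □

**Proof of Lemma 4.2.** An indicator of a value of $y_i$ has norm at most $1$, and a coordinate $\nu_i(x)$ has norm at most $5$. The numerators of the functions in question thus have norm at most $(5q)^ke^M$. It remains to bound $\|1/Z\|$, where $Z(\nu)=\sum_x\nu(x)\Psi_H(x)\in[e^{-M},e^M]$.

Choose a smooth function $r$ on $\mathbb R$ equal to $1/z$ on this interval. Choose a smooth $\chi$ supported in $(-\pi,\pi)$ and equal to $1$ on $[0,1]$. Then
$$r(Z(\nu))\prod_{i,x}\chi(\nu_i(x))$$
extends $1/Z$ to a smooth periodic function of at most $kq$ real variables. Its derivatives of each order are bounded in terms of $k,q,M$. Its real Fourier coefficients therefore decay faster than any power, uniformly in $\Psi_H$. The factors $\cos(\ell\nu_i(x))$ and $\sin(\ell\nu_i(x))$ have norm at most $1+4\ell$, so summing the series gives the bound. □

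**Proof of Lemma 4.3.**

*Step 1: atoms.* Call $A=\prod_{i\in S}c_i$, with $\emptyset\ne S\subseteq W$, an *atom* if the following hold for some ordering of $W$:

- $c_i$ depends only on $y_i$, $\nu_i$, and the outcomes of earlier neighbors of $i$;
- $|c_i|\le1$;
- $c_i$ is *centered*, meaning $\sum_{y_i}\nu_i(y_i)c_i=0$.

For any sign $\eta_i$, the function $\nu_i(y_i)(1+\eta_ic_i)$ is a conditional distribution, and equals $\delta_x$ when $\nu_i=\delta_x$. Sample the vertices in order with independent noise, using these distributions on $S$ and $\nu_i$ elsewhere. This gives recursive equations realizing $\prod_{i\in S}(1+\eta_ic_i)$. Averaging over the sign vectors with product $1$ realizes $1+A$.

Since $-A$ is also an atom, it suffices to write $w$ as a countable combination of atoms whose coefficients have absolute sum, or *weight*, at most $1$.

*Step 2: decomposition.* Let $P_i$ substitute $\delta_{y_i}$ for $\nu_i$, and let $E_S$ average $y_S$ with respect to $\prod_{i\in S}\nu_i$. Put
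$$D_S=\prod_{i\in S}(I-P_i)\prod_{i\in W\setminus S}P_i ,$$
so that $w=\sum_SD_Sw$. For $R=R_{\Psi_j}$,
$$D_SR=\sum_{T\subseteq S}(-1)^{|S\setminus T|}R^T,\qquad R^T=\frac{\Psi_j(y)}{\sum_{x_T}\nu(x_T)\Psi_j(x_T,y_{W\setminus T})}.$$
As $R^\emptyset=1$ and $\sum_j\alpha_j=0$, we have $D_\emptyset w=0$.

Potentials that do not meet $T$ cancel in $R^T$. Hence $R^T$ involves outcomes only in $T\cup\mathrm{nb}(T)$. Let $S_1,\dots,S_m$ be the connected components of $S$. A complete set meets at most one of them, so $D_SR=\prod_lD_{S_l}R$, and only the $l$th factor involves $y_{S_l}$. For $T\subseteq S_l$, averaging over $y_T$ first shows that $E_{S_l}R^T=1$. Therefore $E_{S_l}D_SR=0$.

Let $\Pi_S$ set the outcomes outside $S\cup\mathrm{nb}(S)$ to fixed values. We have shown that
$$w=\sum_{S\ne\emptyset}\ \prod_l(I-E_{S_l})\,\Pi_SD_Sw. \tag{5}$$

*Step 3: passing information to a neighbor.* Suppose a single-vertex function satisfies $|h(y,\nu)|\le1-\nu(y)$. For a sign function $\omega$ on the states, put
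$$c_\omega(y,\nu)=\frac12\sum_x\omega(x)\,\frac{h(x,\nu)}{1-\nu(x)}\,\big(\mathbb 1\{y=x\}-\nu(x)\big),$$
with $0/0=0$. Then $c_\omega$ is centered and $|c_\omega|\le1$. For uniformly random $\omega$,
$$h(y,\nu)=2\,\mathbb E\big[\omega(y)\,c_\omega(y,\nu)\big]. \tag{6}$$
The factor $\omega(y)$ does not involve $\nu$, so a later neighbor can supply it.

*Step 4: weights.* Apply the operator indexed by $S$ in (5) to a product $\prod_i\phi_i$. With $h_i=(I-P_i)\phi_i$ and $\bar h_i=E_{\{i\}}h_i$, the result is
$$\prod_{j\notin S}\chi_j(y_j)\ \prod_l\Big(\prod_{i\in S_l}h_i-\prod_{i\in S_l}\bar h_i\Big).$$
Here $|\chi_j|\le\sup|\phi_j|$, and $\chi_j$ is constant unless $j\in\mathrm{nb}(S)$. Writing $L_i=L(\phi_i)$, we have, for every $y_i$,
$$|h_i|\le L_i(1-\nu_i(y_i)),\qquad|\bar h_i|\le L_i\Big(1-\sum_x\nu_i(x)^2\Big)\le2L_i(1-\nu_i(y_i)).$$
Number the vertices of a component $1,\dots,s$, and telescope:
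$$\prod_ih_i-\prod_i\bar h_i=\sum_{r=1}^s\Big(\prod_{i<r}\bar h_i\Big)(h_r-\bar h_r)\Big(\prod_{i>r}h_i\Big).$$
In term $r$, the factor $h_r-\bar h_r$ is centered and bounded by $2L_r$. Rescale each other factor and apply (6). Direct a spanning tree of the component towards $r$, and multiply each $\omega_i(y_i)$ into the centered factor of the next vertex on the way to $r$.

Do this in every component. Then multiply each nonconstant $\chi_j/\sup|\phi_j|$ into the factor of a neighbor of $j$ in $S$. These multiplications preserve centering and the bound $1$. Order $W\setminus S$ first, and then each tree from its leaves to its root. Every resulting product is an atom.

A component contributes weight at most $\sum_{r=1}^s2^{r-1}\prod_i2L_i\le\prod_i4L_i$. Summing over $S$ gives weight at most $\prod_{i\in W}(\sup|\phi_i|+4L_i)$. Applying this termwise to a representation witnessing $\|w\|<1$ completes the proof. □

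**Proof of Lemma 4.4.** Separating the member of $\Gamma$ that contains $H$ gives
$$\Xi_U(z)=\Xi_{U-H}(z)+\sum_{H\in C\subseteq U}z_C\,\Xi_{U\setminus C}(z). \tag{7}$$
For (a), we show by induction on $|U|$ that each ratio
$$\frac{\Xi_{U-H}(-z)}{\Xi_U(-z)}=\Big(1-\sum_{H\in C\subseteq U}z_C\frac{\Xi_{U\setminus C}(-z)}{\Xi_{U-H}(-z)}\Big)^{-1}$$
is a power series with nonnegative coefficients, converging at $z$ to a value in $[1,2]$. Each inner fraction is a product of $|C|-1$ such ratios for smaller sets. So the inner sum is at most $1/2$, and the geometric series completes the induction. Finally, $1/\Xi_U(-z)$ is a product of these ratios.

For (b), insert $\Xi_{\mathcal H\setminus C}(z)\ge x^{-|C|}\Xi(z)$ into (7) with $U=\mathcal H$. □

**Proof of Theorem 4.1.**

*Step 1: expansion.* Write $\exp\sum_e\lambda_e=\prod_j(1+t_jg_j)$, where
$$j=(e,x_e),\qquad g_j=\mathbb 1\{y_e=x_e\},\qquad t_j=\exp(\lambda_e(x_e))-1 .$$
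Let $[j]$ be the set of groups meeting $e$. For a set $F$ of indices, put $[F]=\bigcup_{j\in F}[j]$. Call a nonempty $F$ *connected* if it cannot be split into two nonempty parts with disjoint sets of groups. For $\kappa\le1$,
$$\sum_{j:\,H\in[j]}|t_j|\le2kq^k\kappa\quad\text{for every }H. \tag{8}$$

Let $\langle\cdot\rangle$ denote expectation under $\nu\prod_HR_H$, which makes the groups independent. We must realize $R=Q\prod_HR_H$, where
$$Q=\frac{\prod_j(1+t_jg_j)}{\big\langle\prod_j(1+t_jg_j)\big\rangle}.$$
Let $Q_F$ be $Q$ with $t_j=0$ for $j\notin F$, and define
$$u_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}Q_{F'},\qquad u_C=\sum_{F\text{ connected},\,[F]=C}u_F .$$
Both $Q_F$ and $u_F$ factorize over the connected components of $F$. Hence $Q=\sum_Fu_F=\Xi(u)$. Also, $w_C=u_C\prod_{H\in C}R_H$ is a sum of the form required in Lemma 4.3, on the union of the groups in $C$.

*Step 2: a majorant.* For $s_j\ge0$, put
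$$\zeta_C(s)=\sum_{F\text{ connected},\,[F]=C}\ \prod_{j\in F}s_j,\qquad\bar Q(s)=\frac{\prod_j(1+s_j)}{\Xi(-\zeta(s))}.$$
Define $\bar u_F$ and $\bar u_C$ from $\bar Q$ as in Step 1. The Taylor series of $\bar Q$ has nonnegative coefficients by Lemma 4.4(a), and $\bar u_F$ collects its monomials whose set of variables is exactly $F$. Factorization over components gives
$$\Xi_U(\zeta(s))=\prod_{[j]\subseteq U}(1+s_j),\qquad\Xi_U(\bar u(s))=\frac{\prod_{[j]\subseteq U}(1+s_j)}{\Xi_U(-\zeta(s))}. \tag{9}$$
Every monomial of $\zeta_C$ or $\bar u_C$ has degree at least $|C|/k$. So for $b\ge1$, dividing $s$ by $b^k$ divides these functions by at least $b^{|C|}$.

Suppose $\sum_{j:H\in[j]}s_j\le\log2$ for all $H$. By (9) and Lemma 4.4(b), $\sum_{C\ni H}2^{-|C|}\zeta_C(s)\le1$. Hence Lemma 4.4(a) applies to $\zeta(s/4^k)$, and the series for $\bar Q$ converges at $s/4^k$. By (9), Lemma 4.4(b) then applies to $\bar u(s/4^k)$ with $x=4$. Rescaling once more,
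$$\sum_{C\ni H}b^{|C|}\,\bar u_C\big(s/(16b)^k\big)\le1\qquad(b\ge1). \tag{10}$$
Take $b=4K/\epsilon$ and $s_j=(16bK)^k|t_j|$. By (8), the condition on $s$ holds for a sufficiently small $\kappa=\kappa(k,q,M)>0$.

*Step 3: norm bounds.* The denominator of $Q$ is $\Xi(z)$, where
$$z_C=\sum_{F\text{ connected},\,[F]=C}\Big\langle\prod_{j\in F}g_j\Big\rangle\prod_{j\in F}t_j .$$
Each expectation here is a product of $|C|\le k|F|$ probabilities of events in single groups. By Lemma 4.2, its norm is at most $K^{k|F|}$. Also $\|g_j\|\le1$, and $1/\Xi(-\,\cdot)$ has nonnegative coefficients.

So the Taylor series of $Q$ in $t$ is dominated in norm, term by term, by that of $\bar Q(K^k|t|)$. In particular it converges absolutely, and $\|u_C\|\le\bar u_C(K^k|t|)$. Put $\rho_C=(2K/\epsilon)^{|C|}\,\bar u_C(K^k|t|)$. By (10) and Lemma 4.2,
$$\sum_{C\ni H}2^{|C|}\rho_C\le1,\qquad\|w_C\|\le(\epsilon/2)^{|C|}\rho_C. \tag{11}$$
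If $\rho_C=0$ then $u_C=0$, and we omit $C$.

*Step 4: realizing a cluster.* Put $R^*_C=(1+u_C/\rho_C)\prod_{H\in C}R_H$. By Lemma 4.1,
$$R_C^*=\Big[\prod_{H\in C}\big(\epsilon+(1-\epsilon)R'_H\big)-\epsilon^{|C|}\Big]+\epsilon^{|C|}\Big(1+\frac{w_C}{\epsilon^{|C|}\rho_C}\Big).$$
The square bracket expands into realizable functions with nonnegative coefficients summing to $1-\epsilon^{|C|}$. The last parenthesis is realizable by (11) and Lemma 4.3. So $R_C^*$ is realizable.

*Step 5: choosing clusters.* For a family $\Gamma$ of disjoint sets of groups, let
$$\mathbb P(\Gamma)=\Xi_{\mathcal H\setminus\bigcup\Gamma}(-\rho)\prod_{C\in\Gamma}\rho_C .$$
This is nonnegative by (11) and Lemma 4.4(a). For any such family $\Gamma_0$, expanding products gives
$$\sum_{\Gamma\supseteq\Gamma_0}\mathbb P(\Gamma)=\Xi_{\mathcal H\setminus\bigcup\Gamma_0}(\rho-\rho)\prod_{C\in\Gamma_0}\rho_C=\prod_{C\in\Gamma_0}\rho_C .$$
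Taking $\Gamma_0=\emptyset$ shows that $\mathbb P$ is a probability distribution. The general case gives $\mathbb E\prod_{C\in\Gamma}(1+u_C/\rho_C)=\Xi(u)=Q$. Therefore
$$R=\mathbb E\Big[\prod_{C\in\Gamma}R_C^*\prod_{H\notin\bigcup\Gamma}R_H\Big],$$
which is realizable.

The clusters are the members of $\Gamma$ and the remaining single groups. Since $\mathbb P(C\in\Gamma)=\rho_C$, the tail bound in (a) follows from (11). If all groups are single vertices, the equations from Lemma 4.1 involve no neighbors. Every component of the mixture is then recursive, which proves (b). □

**Proof of Theorem 5.1.** Let $i,j$ be non-adjacent vertices joined by a path of strong edges, with interior $W\ne\emptyset$. Name two states of each variable $0$ and $1$. Write configurations of the path as $(y_i,y_W,y_j)$, and let $\mathbf0,\mathbf1$ be the constant configurations of $W$.

Hold every vertex off the path at $0$. Consider four interventions, in which each of $i,j$ is either free or held at $0$, and the following events:

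- $A_1$: the outcome is $(0,\mathbf1,0)$ when only $i$ is held;
- $A_2$: the outcome is $(0,\mathbf1,0)$ when only $j$ is held;
- $A_3$: the outcome is $(0,\mathbf0,0)$ when both are held;
- $A_4$: when neither is held, the outcome is $(0,\mathbf0,0)$, or has $y_W=\mathbf1$ and $(y_i,y_j)\ne(0,0)$.

By consistency, each of $A_1,A_2$ implies that $y_W=\mathbf1$ when both endpoints are held. This excludes $A_3$. By consistency again, it excludes the first alternative in $A_4$.

Together, $A_1$ and $A_2$ also imply that $f_i$ and $f_j$ return $0$ when $y_W=\mathbf1$. Since $i$ and $j$ are non-adjacent, this holds whatever the value of the other endpoint, which excludes the second alternative in $A_4$. So $\sum_r\mathbb P(A_r)\le2$ in every potential outcome model.

Now use edge potentials that force $y_W$ to be constant, and force $y_i=y_j=0$ when $y_W=\mathbf0$. Use main effects that restrict the path to states $0,1$, giving weight $15$ to $(0,\mathbf0,0)$ and $4^{y_i+y_j}$ to $(y_i,\mathbf1,y_j)$. Make all other variables independent and uniform.

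Replace zeros in these factors by $\eta>0$. As $\eta\to0$, the sum of the four probabilities tends to $2+1/80$, as in section 2. Fix $\eta$ for which it exceeds $2$. Since (2) is continuous at positive $p$, the violation holds in a neighborhood. □

**Proof of Corollary 5.1.** Necessity is Theorem 5.1 with all undirected edges strong.

For a complete block, take independent exponentials $\tau(y)$ of rate $1$. Let the outcome maximize $p(y\mid a)/\tau(y)$ among configurations agreeing with the intervention. The law and consistency follow as in Lemma 4.1. If only $i$ is free, it maximizes $p(y_i\mid y_{B\setminus i},a)/\tau(y)$. By the CG factorization, this involves $a$ only through $a_{\mathrm{pa}(i)}$, so exclusion holds. □

**Proof of Theorem 6.1.** Call the central vertex $0$ and its $n$ chosen neighbors $T$. Relabel states in $T$ so that $\lambda_{0i}\ge\lambda$, and hold all vertices outside $T\cup\{0\}$ at $0$. Put $\theta_i=e^{\lambda_{0i}}$ and $\mu_i=\theta_iz_i/(1+\theta_iz_i)$. Then
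$$\log\frac{1+\theta_iz_i}{1+z_i}=-\log\big(1-\mu_i(1-1/\theta_i)\big)\ge\mu_i(1-e^{-\lambda}).$$
By continuity, we may choose $z_i$ so that $\mu_i\le1/64$ and the left side equals $m=(1-e^{-\lambda})/64$.

Let $z_0=e^h$ and $\sigma(x)=1/(1+e^{-x})$. Write $Y_0(S)$ for the central outcome when $S\subseteq T$ is free and $T\setminus S$ is held at $0$. The probability that (2) assigns to $Y_0(S)=1$ is $\sigma(h+m|S|)$.

For $i\in T$, regard $f_i$ as a function of $y_0$. Put $\xi_b=\{i\in T:f_i(b)=1\}$ and $\xi=\xi_0\cup\xi_1$. A free neighbor outside $\xi$ always takes the value $0$. By consistency,
$$Y_0(S)=Y_0(S\cap\xi). \tag{12}$$

*(a)* Suppose a model exists for every $h$. Holding $y_0=b$ and freeing $T$ shows that the variables $f_i(b)$, $i\in T$, are independent, with means at most $1/64$. Hence
$$\mathbb P(\xi=T)\le\sum_{b=0,1}\mathbb P(|\xi_b|\ge n/2)\le2\cdot2^n64^{-n/2}=2\cdot4^{-n}.$$
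By (12), $\sum_S(-1)^{|S|}Y_0(S)$ vanishes unless $\xi=T$. Its absolute value is at most $2^{n-1}$. So its expectation
$$D(h)=\sum_{r=0}^n(-1)^r\binom nr\sigma(h+rm)$$
satisfies $|D(h)|\le2^{-n}$ for all $h$. Directly from the formula, we also have $|D(h)|\le2^n\min(e^{h+nm},e^{-h})$. Use the first bound on $[-nm-n\log4,\ n\log4]$ and the second elsewhere. This gives
$$\int|D|\le2^{-n}(3n+2)<2\pi .$$

The logistic density $\sigma'$ has Fourier transform $\pi t/\sinh(\pi t)$. At $t=\pi/m$, integration by parts therefore gives
$$\int|D|\ge|\widehat D(t)|=\frac{2^n\pi}{\sinh(\pi^2/m)}\ge2\pi\,2^ne^{-\pi^2/m}.$$
Thus $nm<\pi^2/\log2<15$, that is, $n(1-e^{-\lambda})<960$. Since $1-e^{-\lambda}\ge\frac12\min(\lambda,1)$, this is impossible if $n\ge2000$ and $\lambda n\ge2000$.

If $2\le n<2000$, then $\lambda\ge C_0/2000$. Keep two neighbors and hold the others at $0$. Choose instead $z_i=4/\theta_i$ and $z_0=1/15$. As both $\theta_i$ tend to infinity, the weights tend to a multiple of those in section 2. So for a large enough absolute constant $C_0$, the inequality in the proof of Theorem 5.1 is violated.

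*(b)* Keep the original choice of $z_i$ and take $h=-mn/2$. Suppose all the stated errors are at most $1/20$. Then $\mathbb E|\xi|\le2n(1/64+1/20)$.

Let $S$ be a uniformly random subset of $T$, and put $\Sigma=2|S|-n$, a sum of $n$ independent signs. By (12), the signs outside $\xi$ are uncorrelated with $Y_0(S)$ given the potential outcomes. The Cauchy–Schwarz inequality gives
$$\mathbb E[(2Y_0(S)-1)\Sigma]\le\mathbb E\sqrt{|\xi|}\le0.363\sqrt n .$$
Replacing the model's probabilities by $\sigma(m\Sigma/2)$ changes the left side by at most $0.1\sqrt n$. Therefore
$$0.463\sqrt n\ge\mathbb E[\Sigma\tanh(m\Sigma/4)]\ge\mathbb E|\Sigma|-4/m\ge\sqrt{n/3}-4/m .$$
The last step uses Hölder's inequality and $\mathbb E\Sigma^4\le3n^2$. It follows that $m\sqrt n<36$, a contradiction if $C_0\ge64\cdot36$. □

**Proof of Lemma 6.1.** Let $y$ equal $1$ on one side of the bipartite subgraph and $0$ everywhere else. Choose main effects so that $p(y_i\mid y_{V\setminus i})=1/2$ for all $i$. Suppose a model exists. Let $\eta_i=1$ if $f_i$ returns $y_i$ at $y$, and $\eta_i=-1$ otherwise. Then $\mathbb E\eta_i=0$.

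Hold all vertices but $i,j$ at $y$. If $i,j$ are non-adjacent, their outcomes are independent, so $\mathbb E\eta_i\eta_j=0$. If they are adjacent in the subgraph, the outcome is $(y_i,y_j)$ with probability $1/(3+\theta^{-1})$, and this forces $\eta_i=\eta_j=1$. Hence
$$\mathbb E\eta_i\eta_j=4\,\mathbb P(\eta_i=\eta_j=1)-1\ge\frac{\theta-1}{3\theta+1}.$$
Let $v$ be a nonnegative unit eigenvector for $\varrho$, with its signs reversed on one side. Then $0\le\mathbb E(\sum_iv_i\eta_i)^2\le1-\varrho(\theta-1)/(3\theta+1)$, a contradiction. □

**Proof of Theorem 6.2.** Put $\theta=e^\lambda=1+u$ and $\xi=\{i:f_i(\mathbf0)=1\}$. Let $e(I)$ count the edges within $I$. When the vertices outside $S$ are held at $0$, the zero configuration is a solution exactly when $\xi\cap S=\emptyset$. By uniqueness,
$$\mathbb P(\xi\cap S=\emptyset)=1/Z_S,\qquad Z_S=\sum_{I\subseteq S}\theta^{e(I)}\prod_{i\in I}z_i .$$
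We apply inclusion–exclusion to this identity, as in the inequalities for acyclic models in [21].

For an edge with $z_i=z_j=z$, we get $\mathbb P(i,j\in\xi)=(2-\theta)z^2+O(z^3)$. So $\theta\le2$.

Let vertex $0$ have neighbor set $T$ of size $n=\Delta$. When all $z_i=1$, the indicators of $i\in\xi$ have variance $1/4$. Their covariance is $-u/(4(4+u))$ on edges and $0$ otherwise. Since $|\xi\cap T|$ has nonnegative variance, $u\,e(T)\le n(4+u)/2$. As $u\le1$,
$$\theta^{e(T)}\le\exp(5n/2). \tag{13}$$

Next take $z_0=s/(1-s)$ with $0<s<1$, and $z_i=z$ on $T$. We have
$$\mathbb P(T\subseteq\xi,\ 0\notin\xi)=\sum_{S\subseteq T}(-1)^{|S|}/Z_{S\cup\{0\}} .$$
Divide by $z^n$ and let $z\to0$. The limit is $(-1)^n$ times the coefficient of $\prod_{i\in T}z_i$ in $1/Z_{T\cup\{0\}}$, namely
$$G(s)=(1-s)\sum_{(I_1,\dots,I_r)}(-1)^{n-r}\prod_{l=1}^r\theta^{e(I_l)}\big(1+s(\theta^{|I_l|}-1)\big),$$
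where the sum is over ordered partitions of $T$. This polynomial has degree $n+1$ and leading coefficient $-n!\,u^n$. The corresponding limit for $\mathbb P(T\subseteq\xi)$ is $G(0)$. So $0\le G\le G(0)$ on $[0,1]$.

To bound $G(0)$, expand each $\theta=1+u$ over sets $F$ of edges within $T$. The sum of $(-1)^r$ over ordered partitions of $c$ objects is $(-1)^c$. With $c(F)$ the number of components of the graph $(T,F)$, this gives
$$G(0)=\sum_F(-1)^{n-c(F)}u^{|F|}\le\theta^{e(T)} .$$
By Chebyshev's extremal theorem, a polynomial of degree $n+1$ mapping $[0,1]$ into $[0,A]$ has leading coefficient at most $4^nA$ in absolute value. With (13), we get $n!\,u^n\le4^n\exp(5n/2)$. Hence $\lambda\le u\le4\exp(7/2)/n<133/\Delta$. □
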